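# Bounded stochastic approximations of differential inclusions: a short proof of convergence to a Morse set

Claude

*Autonomous unpublished manuscript*

**Abstract:** A short proof is given of the convergence theorem of Teel, Goebel, and Sanfelice for stochastic approximations of a differential inclusion that satisfies the basic conditions and has a global attractor. The step sizes are square summable but not summable, the conditional means of the updates lie in the right-hand side of the inclusion, and their conditional second moments are locally bounded in the state. Then almost every bounded sample path converges to one Morse set of each Morse decomposition, and hence to the chain recurrent part of the attractor. The proof uses neither Lyapunov functions nor chains. Its main step shows that the return times to a small neighborhood of an attractor have bounded gaps.

*Keywords:* Differential inclusions, stochastic approximation, Morse decompositions, Omega-limit sets, return times.

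## 1. INTRODUCTION

This note concerns the long-run behavior of a noisy Euler scheme for a differential inclusion. Teel et al. (2025, Theorem 2 and Corollary 1) show that almost surely bounded solutions of the scheme converge to every Morse decomposition of the global attractor, and so to its chain recurrent part. They assume the basic conditions on the inclusion, the usual conditions on the step sizes, and conditions on the first two conditional moments of the updates. Boundedness is a hypothesis of that theorem; their separate sufficient condition for it is not revisited here.

We prove the theorem, under the same assumptions, directly from the definitions. The only outside results needed, beyond elementary analysis, are the $L^2$ martingale convergence theorem and the Arzelà–Ascoli theorem. The idea is as follows. Suppose a bounded sample path accumulates at a point of an attractor, and fix a small neighborhood of that attractor. Arbitrarily long absences from the neighborhood would produce, in the limit, a solution of the inclusion that is never attracted. So the absences have bounded length. But then every limit solution visits the neighborhood in the arbitrarily remote past, which places it in the attractor.

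Two routes to the theorem are in the literature. The first is that of Benaïm et al. (2005); see also (Borkar, 2023, Chapter 5), Nguyen and Yin (2023), and, for hybrid systems, Goebel and Teel (2026). It shows that limits of the shifted sample path solve the inclusion. It then constructs chains inside the limit set to establish internal chain transitivity, and finally relates chain transitive sets to attractors.

The second route is that of Teel et al. (2025). It combines the theorem of Robbins and Siegmund (1971), a noise estimate from Benaïm et al. (2005), and the smooth converse Morse–Lyapunov theorem of Li and Wang (2012). The converse theorem rests in turn on robustness of attractors, Lipschitz approximation of the inclusion, and smoothing; see Li (2010).

Several ingredients below are classical. Lemma 2 is the usual martingale estimate, and absorbing the sum of the noise into the state is a standard device. Lemma 3 is the convergence theorem for approximate solutions, proved by the averaging argument found in Filippov (1988); for stochastic approximations, compare (Benaïm et al., 2005, Theorem 4.2). Lemma 4 descends from the lemma of Kushner and Clark (1978) on asymptotically stable sets of differential equations, and statements of its type follow from (Benaïm et al., 2005, Section 3 and Theorem 4.3). Taking limits from last exit times is familiar in persistence theory; see Butler et al. (1986) and Thieme (1993). The contribution here is the bounded-gap proof of Lemma 4, which we have not seen in this form, and the short route to the theorem that it provides.

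Compared to the first route, that one lemma replaces both the construction of chains and the theory relating them to attractors. Compared to the second, it replaces the converse theorem and the Lyapunov analysis. Compactness of approximate solutions is no extra cost, since it already underlies the converse theorem (Li, 2010, Lemma 2.1). Stability, invariance, uniform attraction, and countability of attractors are never invoked.

## 2. THE STOCHASTIC MODEL

The scheme is the difference inclusion

$$x^+-x\in h^+\widehat F(x,y^+),\tag{1}$$

where $\widehat F:\mathbb R^n\times\mathbb R^m\rightrightarrows\mathbb R^n$. It is driven by deterministic step sizes $h_k>0$ with

$$\sum_{k=1}^\infty h_k=\infty,\qquad \sum_{k=1}^\infty h_k^2<\infty,\tag{2}$$

and by random variables $\{\mathbf y_k\}_{k=1}^\infty$ on $(\Omega,\mathcal F,\mathbb P)$, with natural filtration $\{\mathcal F_k\}_{k=0}^\infty$. A *solution* of (1) is an adapted sequence $\mathbf x=\{\mathbf x_k\}_{k=0}^\infty$ such that, almost surely,

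$$\mathbf x_{k+1}-\mathbf x_k\in h_{k+1}\widehat F(\mathbf x_k,\mathbf y_{k+1})\qquad\forall k\ge0 .$$

Throughout, $\mathbb B$ is the closed unit ball and $|x|_S$ is the distance from $x$ to the set $S$.

One fact from probability is needed, the $L^2$ martingale convergence theorem (Williams, 1991, Section 12.1):

**Lemma 1.** *Let $\{\mathbf v_k\}_{k=1}^\infty$ be an adapted sequence in $\mathbb R^n$ such that $\sum_k\mathbb E|\mathbf v_k|^2<\infty$ and $\mathbb E[\mathbf v_{k+1}\mid\mathcal F_k]=0$ for all $k\geq 0$. Then $\sum_k\mathbf v_k$ converges almost surely.*

## 3. LIMIT SETS OF DIFFERENTIAL INCLUSIONS

### 3.1 Omega-limit sets

The inclusion being approximated is

$$\dot x\in F(x).\tag{3}$$

Its solutions are the locally absolutely continuous functions that satisfy (3) almost everywhere.

**Assumption 1.** (Basic conditions) The mapping $F:\mathbb R^n\rightrightarrows\mathbb R^n$ is locally bounded, has a closed graph, and has nonempty convex values. □

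Under this assumption, for each $p\in\mathbb R^n$ and $\varepsilon>0$ there is $\delta>0$ such that

$$|x-p|\le\delta\ \implies\ F(x)\subset F(p)+\varepsilon\mathbb B.\tag{4}$$

Otherwise, there would be $p_i\to p$ and a bounded sequence $v_i\in F(p_i)$ with $|v_i|_{F(p)}>\varepsilon$, and the graph would not be closed.

For $S\subset\mathbb R^n$, the set $\mathrm{Omega}(S)$ consists of all limits $\lim_i\phi_i(t_i)$, where $t_i\to\infty$ and the $\phi_i$ are solutions of (3) with $\phi_i(0)\in S$. It is nondecreasing in $S$. For a solution $\phi:\mathbb R\to\mathbb R^n$, the definition gives two facts:

- **(O1)** If $\phi(0)\in S$, then every accumulation point of $\phi(t)$ as $t\to\infty$ is in $\mathrm{Omega}(S)$.
- **(O2)** If $\phi(-t_i)\in S$ for some $t_i\to\infty$, then $\phi(0)\in\mathrm{Omega}(S)$.

For (O1) take $\phi_i:=\phi$, and for (O2) take $\phi_i:=\phi(\cdot-t_i)$.

**Assumption 2.** For each integer $N\ge0$, the set reachable from $N\mathbb B$ by solutions of (3) is bounded. The union of the sets $\mathrm{Omega}(N\mathbb B)$ is also bounded. □

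The *global attractor* is $\mathcal A:=\lim_{N\to\infty}\mathrm{Omega}(N\mathbb B)$. The sets increase with $N$, so $\mathcal A$ is the closure of their union. In particular,

$$\mathrm{Omega}(S)\subset\mathcal A\qquad\text{for every bounded } S.\tag{5}$$

### 3.2 Morse decompositions

The definitions are those used by Teel et al. (2025). An *attractor in* $\mathcal A$ is a compact set $A\subset\mathcal A$ such that $A=\mathrm{Omega}(O\cap\mathcal A)$ for some open set $O\supset A$. Its dual repellor is

$$A^*:=\{p\in\mathcal A:\ \mathrm{Omega}(\{p\})\not\subset A\}.$$

A *Morse decomposition* of $\mathcal A$ is a collection $\mathcal M=\{M_1,\dots,M_\ell\}$ of compact sets, called *Morse sets*, of the form

$$M_j=A_j\cap A_{j-1}^*,$$

where $\emptyset=A_0\subset A_1\subset\dots\subset A_\ell=\mathcal A$ are attractors in $\mathcal A$. With $\mathcal D_{\mathcal M}:=M_1\cup\dots\cup M_\ell$, the *chain recurrent part* of $\mathcal A$ is

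$$\mathcal R(\mathcal A):=\bigcap_{\mathcal M}\mathcal D_{\mathcal M},\tag{6}$$

where $\mathcal M$ ranges over all Morse decompositions. The equivalent description by chains, for which see Conley (1978), Li (2007), and Goebel (2023), plays no role below.

## 4. CONVERGENCE OF THE STOCHASTIC APPROXIMATION

The next assumption ties (1) to (3).

**Assumption 3.** There is a continuous nondecreasing function $\gamma:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ such that, for every solution $\mathbf x$ of (1), every $k\ge0$, and every $\mathcal F_{k+1}$-measurable $\widehat{\mathbf f}\in\widehat F(\mathbf x_k,\mathbf y_{k+1})$, almost surely

$$\mathbb E[\,\widehat{\mathbf f}\mid\mathcal F_k]\in F(\mathbf x_k),\qquad \mathbb E[\,|\widehat{\mathbf f}|^2\mid\mathcal F_k]\le\gamma(|\mathbf x_k|).\tag{7}$$

□

Assumptions 1–3 are Assumptions 2–4 of Teel et al. (2025).

**Theorem 1.** *Let Assumptions 1–3 and (2) hold, and let $\mathbf x$ be a solution of (1). There is an event $\Omega_0$ of probability one with the following property. If $\omega\in\Omega_0$ and $\{\mathbf x_k(\omega)\}_{k=0}^\infty$ is bounded, then every Morse decomposition $\mathcal M$ of $\mathcal A$ has a Morse set $M_j$ such that*

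$$\lim_{k\to\infty}|\mathbf x_k(\omega)|_{M_j}=0 .$$

*In particular, if $\mathbf x$ is almost surely bounded, then $|\mathbf x_k|_{\mathcal D_{\mathcal M}}\to0$ almost surely.*

The last sentence gives (Teel et al., 2025, Theorem 2). The proof has three steps: the noise is removed, limit solutions are extracted, and return times are examined. Only the first step is probabilistic. For it, define

$$\widehat{\mathbf f}_{k+1}:=\frac{\mathbf x_{k+1}-\mathbf x_k}{h_{k+1}},\qquad \mathbf f_k:=\mathbb E[\,\widehat{\mathbf f}_{k+1}\mid\mathcal F_k],\qquad \mathbf u_{k+1}:=\widehat{\mathbf f}_{k+1}-\mathbf f_k .$$

**Lemma 2.** *Under the assumptions of Theorem 1, there is an event $\Omega_0$ of probability one on which $\mathbf f_k\in F(\mathbf x_k)$ for all $k$, and on which $\sum_k h_{k+1}\mathbf u_{k+1}$ converges whenever the sample path is bounded.*

**Proof.** The inclusions hold almost surely by (7). For each integer $N\geq 0$, let

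$$\mathbf v^N_{k+1}:=\mathbf 1(|\mathbf x_k|\le N)\,h_{k+1}\mathbf u_{k+1}.$$

The indicator is $\mathcal F_k$-measurable, so (7) gives $\mathbb E|\mathbf v^N_{k+1}|^2\le\gamma(N)h_{k+1}^2$ and $\mathbb E[\mathbf v^N_{k+1}\mid\mathcal F_k]=0$. By (2) and Lemma 1, almost surely $\sum_k\mathbf v^N_{k+1}$ converges for every $N$. On a sample path contained in $N\mathbb B$, this series is $\sum_kh_{k+1}\mathbf u_{k+1}$. ■

From now on, fix $\omega\in\Omega_0$ with a bounded sample path, and write $x_k,f_k,u_k$ for the values at $\omega$. Let $L$ be the set of accumulation points of $\{x_k\}$, which is nonempty and compact.

Let $\tau_0:=0$ and $\tau_k:=h_1+\dots+h_k$, so that $\tau_k\to\infty$. For $t\in[\tau_k,\tau_{k+1})$, set $\bar x(t):=x_k$ and $\bar f(t):=f_k$. Then $\bar f(t)\in F(\bar x(t))$ for all $t\geq 0$. Define

$$z(t):=x_0+\sum_{i=0}^\infty h_{i+1}u_{i+1}+\int_0^t\bar f(s)\,ds .$$

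The function $z$ is Lipschitz with constant $c:=\sup_k|f_k|$, which is finite because $F$ is locally bounded. Summing $x_{i+1}-x_i=h_{i+1}(f_i+u_{i+1})$ over $i<k$ shows that, for $t\in[\tau_k,\tau_{k+1})$,

$$|z(t)-\bar x(t)|\le c\,h_{k+1}+\Big|\sum_{i=k}^\infty h_{i+1}u_{i+1}\Big|.\tag{8}$$

The right-hand side tends to zero as $k\to\infty$. Hence $z$ is bounded, and $L$ is also the set of accumulation points of $z(t)$ as $t\to\infty$.

**Lemma 3.** *Every sequence $t_i\to\infty$ has a subsequence along which $z(t_i+\cdot)$ converges, uniformly on compact subsets of $\mathbb R$, to a solution $\phi:\mathbb R\to L$ of (3).*

**Proof.** The Arzelà–Ascoli theorem gives a subsequence with a $c$-Lipschitz limit $\phi$, whose values are in $L$. By (8), $\bar x(t_i+\cdot)$ also converges to $\phi$ uniformly on compact sets.

Let $\phi$ be differentiable at $t$, as it is almost everywhere. Given $\varepsilon>0$, take $\delta$ from (4) with $p=\phi(t)$, and let $s>0$ satisfy $cs<\delta$. For all large $i$, on the interval $[t_i+t,\,t_i+t+s]$, the function $\bar x$ stays within $\delta$ of $\phi(t)$. Thus $\bar f$ stays in the closed convex set $F(\phi(t))+\varepsilon\mathbb B$ on that interval, and so does its average:

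$$\frac{z(t_i+t+s)-z(t_i+t)}{s}\in F(\phi(t))+\varepsilon\mathbb B .$$

Letting $i\to\infty$, then $s\to0$, then $\varepsilon\to0$ gives $\dot\phi(t)\in F(\phi(t))$. ■

Call any such $\phi$ a *limit solution*. Choosing $t_i$ with $z(t_i)\to p$ shows that each $p\in L$ equals $\phi(0)$ for some limit solution $\phi$.

**Lemma 4.** *Let $A$ be compact, and let $O\supset A$ be an open set with $\mathrm{Omega}(O\cap L)\subset A$. If $L\cap A\neq\emptyset$, then $L\subset A$.*

**Proof.** Pick $r>0$ such that $K:=A+r\mathbb B\subset O$. The set of return times

$$G:=\{t\ge0:\ z(t)\in K\}$$

is closed, and it is unbounded because $L$ meets $A$. We claim that it has bounded gaps: for some $T>0$,

$$G\cap[t,t+T]\ne\emptyset\qquad\text{for all large } t.\tag{9}$$

If not, then for each integer $i\ge1$ there are closed intervals of length $i$, arbitrarily far to the right, that miss $G$. Take one that lies beyond some point of $G\cap[i,\infty)$, and let $t_i$ be the last point of $G$ before it. Then

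$$t_i\ge i,\qquad z(t_i)\in K,\qquad z(t_i+t)\notin K\quad\forall t\in(0,i].$$

Lemma 3 yields a limit solution $\phi$ with $\phi(0)\in K\cap L$ and $|\phi(t)|_A\ge r$ for all $t>0$. Being bounded, $\phi(t)$ has an accumulation point as $t\to\infty$. This point is at distance at least $r$ from $A$, yet it is in $A$ by (O1). The contradiction proves (9).

Now let $p\in L$, and take a limit solution $\phi=\lim_i z(t_i+\cdot)$ with $\phi(0)=p$. Fix $a\in\mathbb R$. By (9), for all large $i$, the function $z(t_i+\cdot)$ visits $K$ during $[a,a+T]$. So does $\phi$, since $K$ is closed and the convergence is uniform on this interval. As $a$ is arbitrary, $\phi$ visits $K\cap L\subset O\cap L$ at arbitrarily negative times. By (O2), $p\in A$. ■

**Proof (of Theorem 1).** Each $p\in L$ equals $\phi(0)$ for a solution $\phi:\mathbb R\to L$. Thus (O2) and (5) give

$$L\subset\mathrm{Omega}(L)\subset\mathcal A .$$

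Let $\emptyset=A_0\subset\dots\subset A_\ell=\mathcal A$ be the attractors that define $\mathcal M$, and let $j\ge1$ be the smallest index with $L\cap A_j\ne\emptyset$. For some open set $O\supset A_j$,

$$\mathrm{Omega}(O\cap L)\subset\mathrm{Omega}(O\cap\mathcal A)=A_j .$$

Lemma 4 then gives $L\subset A_j$.

Next, let $p\in L$, and let $\phi:\mathbb R\to L$ be a solution with $\phi(0)=p$. Take an accumulation point of $\phi(t)$ as $t\to\infty$. It is in $\mathrm{Omega}(\{p\})$ by (O1). It is also in $L$, and hence not in $A_{j-1}$. So $p\in A_{j-1}^*$.

Therefore $L\subset A_j\cap A_{j-1}^*=M_j$. Since $\{x_k\}$ is bounded, $|x_k|_L\to0$, and the theorem follows. ■

The event $\Omega_0$ does not depend on $\mathcal M$. For the fixed $\omega$, then, $L\subset\mathcal D_{\mathcal M}$ for every $\mathcal M$, and (6) gives $L\subset\mathcal R(\mathcal A)$. This recovers (Teel et al., 2025, Corollary 1) without counting Morse decompositions.

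**Corollary 1.** *Under the assumptions of Theorem 1, $\lim_{k\to\infty}|\mathbf x_k(\omega)|_{\mathcal R(\mathcal A)}=0$ for almost every $\omega$ at which the sample path is bounded.*

Teel et al. (2025) remark that $F(\mathbf x_k)$ in (7) may be enlarged to $F(\mathbf x_k)+h_{k+1}\gamma(|\mathbf x_k|)\mathbb B$. The proof above covers this case too. The martingale argument in Lemma 2 is unchanged. On a bounded sample path, the bias is at most a constant times $h_{k+1}$, so moving it from $f_k$ into $u_{k+1}$ adds an absolutely convergent series to $\sum_kh_{k+1}u_{k+1}$.
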